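\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{On Robust Slepian--Wolf Encoding of Doubly Symmetric\\ Binary Sources with Unknown Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
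\maketitle

\begin{abstract}
We consider Slepian--Wolf (S--W) coding of a doubly symmetric binary source, where each source must also be reconstructable from its own bit--stream, within Hamming distortion $D_X$ or $D_Y$, in case the other stream is lost. The encoders are rateless and know only that the crossover probability $p$ belongs to a set $\cP\subset(0,1/2)$. We ask which distortion pairs are \emph{free}, that is, compatible with the sum rate $H(X,Y)$ at every $p\in\cP$. Time sharing gives $D_X+D_Y=1/2$.

We show that time sharing can be outperformed if and only if $\sigma=\sum_{p\in\cP}p$ is finite. In particular, if $\cP$ contains an interval, however short, the free region is exactly $D_X+D_Y\ge 1/2$, and time sharing is optimal under every single--letter distortion measure with a finite reproduction alphabet. For finite $\sigma$, the largest possible reduction of $D_X+D_Y$ lies between $c(1+\sigma)^{-63}$ and $4\sqrt{\ln(e+\sigma)/\sigma}$, where $c>0$ is an absolute constant. Its exact value is not determined. The converse applies to all codes and rests on analytic continuation in the correlation coefficient. The direct part constructs coordination channels from a Blaschke product.

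\medskip\noindent
{\bf Index Terms:} Slepian--Wolf coding, random binning, robustness, rateless coding, wringing, Blaschke condition.
\end{abstract}

\section{Introduction}

An ordinary random Slepian--Wolf (S--W) code \cite{SW} is fragile: at a rate below the entropy of its source, a bin index alone says almost nothing about any given source letter. Merhav \cite{Mer} proposed drawing the bin labels $\bu$ and $\bv$ from \emph{random--binning channels} (RBCs), $A(\bu|\bx)$ and $B(\bv|\by)$, which keep them close to the source vectors $\bx$ and $\by$. Each label is then a usable reconstruction when the other bit--stream is lost. He remarked that the distortion constraints may cost rate, and he analyzed the resulting exponents when only one source is compressed.

Ordinary binning has another property, which one would not like to lose: the encoders need not know the correlation. Each can emit a fixed stream of bin bits, to be cut off when the decoder has enough \cite{FS,Dra}. Our question is how much robustness coordination can provide while keeping both this property and the optimal sum rate. We study it for the doubly symmetric binary source, whose crossover probability $p$ is known only to lie in a set $\cP\subset(0,1/2)$.

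Some robustness is obviously available. Let the first encoder send a fraction $\lambda$ of its letters uncoded, let the second do so with the complementary positions, and let both bin the rest. The sum rate is optimal for every $p$, and the Hamming distortions satisfy $D_X+D_Y=1/2$. We call this \emph{time sharing}.

The closest earlier work assumes a known source. Heegard and Berger \cite{HB} and Kaspi \cite{Kas} treated side information that may be absent. Berger and Yeung \cite{BY}, and later Bross and Dahan \cite{BD}, treated the breakdown of one designated encoder. For systems in which either encoder may fail, Chen and Berger \cite{CB} gave a general single--letter scheme. With lossless joint decoding, its sum rate is $H(X,Y)+I(U;V)$, where $U-X-Y-V$ is a Markov chain. For our source, on the alphabet $\{\pm1\}$ and with $\rho=1-2p$,
\[
P(u,v)-P(u)P(v)=\rho\,\E[X\,\cI\{U=u\}]\;\E[Y\,\cI\{V=v\}].
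\]
Thus $I(U;V)=0$ forces one of the two descriptions to be useless, and this scheme yields only time sharing. If $X=Y$, the problem becomes multiple--description coding without excess rate, solved by Berger and Zhang \cite{BZ} for a fair bit and by Ahlswede \cite{Ahl} in general; there, $D_X=D_Y=(\sqrt2-1)/2<1/4$ is attainable. With excess rate, Brolin, Chen and Liu \cite{BCL} recently showed that two--letter schemes can outperform the Zhang--Berger single--letter region.

When $p$ is known, two letters suffice to outperform time sharing here as well. Let $\bu=(+,+)$ if $\bx=(+,+)$, and $\bu=(-,-)$ otherwise. Let $\bv=\by$ unless $\by=(+,+)$, in which case $\bv$ equals $(+,-)$, $(-,+)$ or $(-,-)$, with probabilities proportional to $\rho$, $\rho$ and $2-\rho$. The quantity $\Pr\{\bX=(+,+)|\by\}-1/4$ equals $\rho/4$ times $2+\rho$, $-\rho$ or $-(2-\rho)$, according as $\by$ has two, one or no plus signs. Hence $\bU$ and $\bV$ are independent, and no rate is lost, while $D_X=1/4$ and $D_Y=1/(4+2\rho)<1/4$. This construction, however, is tuned to a single value of $p$.

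How many values of $p$ can one code serve in this way? We prove that
\begin{equation}\label{main}
\mbox{time sharing can be outperformed on }\cP\quad\Longleftrightarrow\quad\sum_{p\in\cP}p<\infty .
\end{equation}
For example, it can be outperformed on every finite set and on $\{1/j^2:\ j\ge2\}$, but not on $\{1/j:\ j\ge3\}$, nor on any interval. When the sum diverges, we obtain the exact distortion region. When it converges, we show that the best improvement lies between two negative powers of $1+\sum p$, up to absolute constants. To our knowledge, neither direction of (\ref{main}) has been obtained before.

The condition in (\ref{main}) is the Blaschke condition on the zeros of a bounded analytic function, which also underlies the M\"untz--Sz\'asz theorem \cite[Ch.~15]{Rud}. It appears because the covariance between a function of $\bX$ and a function of $\bY$ is a bounded analytic function of $\rho$. Each direction has an obstacle, however. In the converse, the two streams may share $o(n)$ bits, and the usual wringing argument removes these by a conditioning that depends on $\rho$, which destroys analyticity. In the direct part, many zeros require polynomials of high degree, hence long blocks, whereas the gain \emph{per letter} must stay bounded away from zero.

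Section 2 fixes the notation, and Section 3 formulates the problem. Section 4 presents the converse, and Section 5 presents the construction. All proofs are in Section 6.

\section{Notation Conventions}

Random variables are written in capitals and their values in lower case, with bold face for vectors. Source and reconstruction letters take values in $\{\pm1\}$. The pairs $(X_i,Y_i)$ are independent, $X_i$ is uniform, and $Y_i$ is obtained by flipping $X_i$ with probability $p$. We always write $\rho=1-2p=\E X_iY_i$. Probabilities, expectations and mutual informations under this source are denoted by $P_\rho$, $\E_\rho$ and $I_\rho$. We also use these for negative $\rho$, and omit the subscript when it is immaterial or clear.

Information is measured in bits, and $h_2$ is the binary entropy function. The indicator of an event is $\cI\{\cdot\}$, and $\sgn0=0$. For a set $\cS$ of coordinates, $\chi_\cS(\bx)=\prod_{i\in\cS}x_i$, so that
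\begin{equation}\label{char}
\E_\rho[\chi_\cS(\bX)\chi_{\cS'}(\bY)]=\rho^{|\cS|}\,\cI\{\cS=\cS'\}.
\end{equation}
The coefficients of a function $f$ in the orthonormal basis $\{\chi_\cS\}$ are denoted by $\hat f(\cS)$. A \emph{random sign with mean $m$} equals $+1$ with probability $(1+m)/2$ and $-1$ otherwise. Every random draw uses fresh private randomness.

\section{Problem Setting and Objectives}

Let $\cP\subset(0,1/2)$ be non--empty. A \emph{rateless code} of block length $n$ has two encoders, which map $\bx$ and $\by$, respectively, into infinite binary streams. The encoders may depend on $\cP$, but not on $p$. For each $p\in\cP$, the code specifies cut--off lengths, $\ell_X(p)$ and $\ell_Y(p)$, and three decoders. The central decoder estimates $(\bX,\bY)$ from the two truncated streams. Each side decoder reconstructs one source from the truncated stream of that source alone. Distortion is the expected fraction of erroneous letters.

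A pair $(D_X,D_Y)$ of non--negative numbers is \emph{free for $\cP$} if there is a sequence of rateless codes such that, for every $p\in\cP$, as $n\to\infty$:
\begin{enumerate}
\item $\limsup\,[\ell_X(p)+\ell_Y(p)]/n\le H(X,Y)=1+h_2(p)$;
\item the block error probability of the central decoder tends to zero;
\item the upper limits of the two side distortions are at most $D_X$ and $D_Y$.
\end{enumerate}
Our objective is to relate the gain over time sharing,
\[
\Gamma(\cP)=\sup\{\tfrac12-D_X-D_Y:\ (D_X,D_Y)\mbox{ is free for }\cP\},
\]
to the quantity $\sigma(\cP)=\sum_{p\in\cP}p$. The latter is the supremum of the sums over finite subsets, so it is infinite if $\cP$ is uncountable.

A \emph{channel pair} of length $k$ consists of two conditional distributions, $A(\bu|\bx)$ and $B(\bv|\by)$, from $\{\pm1\}^k$ to itself, applied independently to $\bX$ and $\bY$. Its distortions are those of $\bU$ relative to $\bX$ and of $\bV$ relative to $\bY$. They do not depend on $\rho$. The memoryless extensions of $A$ and $B$ are RBCs in the sense of \cite{Mer}, over the alphabet of $k$--blocks. Here they will serve as test channels. The following lemma, proved by standard arguments, reduces our problem to one about channel pairs.

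\begin{lemma}\label{op}
\begin{enumerate}
\item[(a)] If $(D_X,D_Y)$ is free for $\cP$ and $\cP_0\subset\cP$ is finite, there are channel pairs of lengths $n=1,2,\ldots$, with distortions at most $D_X+o(1)$ and $D_Y+o(1)$, such that $I_\rho(\bU;\bV)=o(n)$ for all $p\in\cP_0$.
\item[(b)] Let $\cP$ be countable. Suppose that for every finite $\cP_0\subset\cP$ and every $\epsilon>0$, there is a channel pair of some length $k$, with distortions at most $D_X$ and $D_Y$, such that $I_\rho(\bU;\bV)\le\epsilon k$ for all $p\in\cP_0$. Then $(D_X,D_Y)$ is free for $\cP$.
\item[(c)] Every non--negative pair with $D_X+D_Y\ge1/2$ is free for every $\cP$.
\end{enumerate}
\end{lemma}

\section{Optimality of Time Sharing}

Our first theorem is a converse over all rateless codes.

\begin{theorem}\label{conv}
Let $\sigma=\sigma(\cP)$. If $\sigma=\infty$, a non--negative pair $(D_X,D_Y)$ is free for $\cP$ if and only if $D_X+D_Y\ge1/2$. If $\sigma<\infty$, then
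\[
\Gamma(\cP)\le4\sqrt{\frac{\ln(e+\sigma)}{\sigma}}.
\]
\end{theorem}

Thus, a sequence of rateless codes with $D_X+D_Y<1/2$ can attain the S--W sum rate only on a countable set of crossover probabilities, whose only possible accumulation point is zero.

The first assertion is not special to the Hamming distortion. Let $d$ be a real--valued single--letter distortion measure with a finite reproduction alphabet. Put $D_{\min}=\E\min_ud(X,u)$ and $D_{\max}=\min_u\E d(X,u)$, and assume that $D_{\min}<D_{\max}$. The \emph{normalized distortion} is $\Delta=(D-D_{\min})/(D_{\max}-D_{\min})$.

\begin{corollary}\label{cor}
Let $\sigma(\cP)=\infty$, and let the side decoders be judged by any two such measures. A non--negative pair of normalized distortions is free for $\cP$ if and only if $\Delta_X+\Delta_Y\ge1$.
\end{corollary}

The main tool for Theorem \ref{conv} is a wringing lemma in which each terminal generates its own conditioning variable, by a rule that does not depend on $\rho$. For two arrays of random variables, we write $S_i\approx T_i$ under $P_\rho$ if $\frac1n\sum_{i=1}^n\E_\rho|S_i-T_i|\to0$.

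\begin{lemma}\label{wring}
Consider channel pairs of lengths $n\to\infty$, with $I_\rho(\bU;\bV)=o(n)$ for all $\rho$ in a finite set $\Lambda$. There are finite--valued random variables $K$ and $K'$, generated from $(\bX,\bU)$ and from $(\bY,\bV)$, respectively, by channels that do not depend on $\rho$, with the following properties. Put
\[
\bar U_i=\E[U_i|K],\quad a_i=\E[X_iU_i|K],\quad \bar V_i=\E[V_i|K'],\quad b_i=\E[Y_iV_i|K'].
\]
\begin{enumerate}
\item[(a)] For every $\rho\in(-1,1)$, componentwise under $P_\rho$,
\[
\E_\rho[(U_i,\ X_iU_i,\ V_i,\ Y_iV_i,\ X_iY_i)\,|\,K,K']\approx(\bar U_i,\ a_i,\ \bar V_i,\ b_i,\ \rho).
\]
\item[(b)] For every $\rho\in\Lambda$, we have $\E_\rho[(U_i-\bar U_i)(V_i-\bar V_i)\,|\,K,K']\approx0$ under $P_\rho$.
\end{enumerate}
\end{lemma}

The proof combines the wringing technique of Dueck and Ahlswede \cite{Due,Ahl} with an energy--increment argument of the kind used in regularity lemmas \cite{Tao}. Since $K$ and $K'$ are fixed, part (b) can be continued analytically to correlations near $+1$ and near $-1$. The negative values, which lie outside the model, are essential: by \cite{BZ}, independence at $\rho=1$ alone does not imply $D_X+D_Y\ge1/2$.

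\section{Using Coordination to Outperform Time Sharing}

The next theorem shows that the divergence condition of Theorem \ref{conv} cannot be weakened.

\begin{theorem}\label{dir}
There is an absolute constant $c>0$ such that, whenever $\sigma=\sigma(\cP)<\infty$,
\[
\Gamma(\cP)\ge c\,(1+\sigma)^{-63}.
\]
Consequently, $\Gamma(\cP)>0$ if and only if $\sigma(\cP)<\infty$.
\end{theorem}

The exponent $63$ has not been optimized. We do not know the true order of $\Gamma$ for large finite $\sigma$, nor its exact value for a single $p$.

The construction has four ingredients. The first is a four--letter channel pair, which we call a \emph{cell}. It has a parameter $\kappa\in(0,1]$, and it uses two uniform signs, $W$ at the first terminal and $W'$ at the second, where $(W,W')$ is independent of the four source pairs. Let $S=\sum_{i=1}^4X_i$, $T=\sum_{i=1}^4Y_i$ and $\theta=3\kappa/8$, and define
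\[
\xi(0)=0,\qquad \xi(\pm2)=\frac{1\pm2\theta}{8},\qquad \xi(\pm4)=\frac{1\mp\theta}{2}.
\]
\begin{itemize}
\item The first terminal outputs $\bU=(U,U,U,U)$. Here $U=\sgn S$ if $S\ne0$, and $U$ is a random sign with mean $(\kappa+W)/2$ if $S=0$.
\item The second terminal draws $J\in\{0,1\}$, equal to $1$ with probability $\xi(T)(1+W')/2$. Among the vectors with coordinate sum $2J$, it outputs one that is nearest to $\bY$, chosen uniformly at random.
\end{itemize}
The \emph{excess} of a channel pair of length $k$ is the expected total number of errors at the two terminals, minus $k/2$. Time sharing has zero excess.

\begin{lemma}\label{cell}
The excess of the cell is $-3\kappa/256$. With $\omega=\E[WW']$, its outputs have the distribution
\[
P_\rho(\bu,\bv)=\mu(\bu)\nu(\bv)+\frac{3(1-\rho^2)}{128}\left(\omega-\frac{\kappa\rho^2}{1+\rho}\right)\phi(\bu)\psi(\bv).
\]
Here the marginals $\mu,\nu$ and the real vectors $\phi,\psi$ do not depend on $\rho$ or $\omega$, and each of $\phi,\psi$ has sum zero and $\ell_1$--norm one.
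\end{lemma}

We therefore need signs whose correlation is $\kappa\rho^2/(1+\rho)$ for all $p\in\cP$. The second ingredient supplies any power $\rho^d$, $d\ge2$, from letters that simultaneously perform as well as time sharing.

\begin{lemma}\label{help}
For every $d\ge2$, there is a channel pair of length $2\lceil d/2\rceil$ and zero excess, whose terminals also generate uniform signs $W_d$ and $W_d'$, such that for every $\rho$, the three random objects $\bU$, $\bV$ and $(W_d,W_d')$ are mutually independent, and $\E_\rho[W_dW_d']=\lambda_d\rho^d$. Here $\lambda_d=1$ for even $d$, and $\lambda_d=1/2$ for odd $d$.
\end{lemma}

The function $z^2/(1+z)$ has a pole at $-1$, so no mixture of such signs realizes it on an interval. The third ingredient removes the pole without changing the values at prescribed points. Its bound depends on $\sigma$ only, and not on the number of points.

\begin{lemma}\label{interp}
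There is an absolute constant $C\ge1$ with the following property. If $\cP_0$ is finite and $s\ge1+\sigma(\cP_0)$, there is a real power series $G(z)=\sum_{d\ge2}G_dz^d$, with $|G_d|\le Cs^{21}d^{-20}$, such that $G(\rho)=\rho^2/(1+\rho)$ for all $p\in\cP_0$.
\end{lemma}

Giving each cell its own block for every degree would dilute the gain per letter to zero. We will do so only up to a fixed degree, and remove the remaining dependence using letters shared by many cells. We say that two finite--valued outputs have an \emph{expansion} on a set $\Lambda$ if, for all $\rho\in\Lambda$,
\begin{equation}\label{exp}
P_\rho(\bu,\bv)=\mu(\bu)\nu(\bv)+\sum_tw_t^2\rho^{d_t}\phi_t(\bu)\psi_t(\bv).
\end{equation}
Here $\mu$ and $\nu$ are the marginals, and $t$ ranges over a countable set of \emph{terms}. Each term has an integer \emph{degree} $d_t\ge1$, a \emph{weight} $w_t\ge0$, and vectors $\phi_t,\psi_t$ of sum zero and $\ell_1$--norm one. None of these depends on $\rho$, and $\sum_tw_t<\infty$.

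\begin{lemma}\label{cancel}
Let $\cC$ be a finite set of terms of (\ref{exp}), and let $\delta=\sum_{t\in\cC}w_t$. Suppose that there are distinct sets $\cS_t\subset\{1,\ldots,R\}$, $t\in\cC$, with $|\cS_t|=d_t$. Using $R$ fresh source pairs, the terminals can modify their outputs, each with probability at most $\delta$, so that the new outputs have the following expansion on $\Lambda$: the terms of $\cC$ are deleted, the other weights are divided by $1+\delta$, and $\mu,\nu$ are replaced by the new marginals.
\end{lemma}

The point of this lemma is that $R$ letters can serve as many as $\binom Rd$ terms of degree $d$.

\section{Proofs}

\subsection{Proof of Lemma \ref{op}}

(a) Let $M_p$ and $M_p'$ be the streams truncated for $p$. By Fano's inequality, $H(M_p,M_p')\ge n[1+h_2(p)]-o(n)$ under $P_\rho$, and so
\[
I_\rho(M_p;M_p')\le\ell_X(p)+\ell_Y(p)-H(M_p,M_p')\le o(n).
\]
For each $n$, let $\bU$ be the output of the $X$--side decoder for a value $p\in\cP_0$ that minimizes $\ell_X(p)$. Define $\bV$ likewise, using $\ell_Y$. For every $p\in\cP_0$, $\bU$ is a function of $M_p$ and $\bV$ is a function of $M_p'$, whence $I_\rho(\bU;\bV)=o(n)$. The distortion of a side decoder does not depend on the true $p$, and $\cP_0$ is finite, so the distortion bounds hold too.

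(b) Fix $\cP_0$, $\epsilon$ and the channel pair. We use the two--layer scheme of \cite{CB} on $N$ blocks of length $k$. In the information quantities below, bold letters refer to one block.

Draw independent codebooks, i.i.d.\ from the output marginals, at rates $I(\bX;\bU)+\epsilon$ and $I(\bY;\bV)+\epsilon$ per block. Assign to each source sequence a random codeword, with probability proportional to the likelihood of the sequence under the backward channel. By the soft--covering lemma \cite{Cuff,SCP}, at any rate above the mutual information, the joint distribution of the sequence and its codeword, averaged over the codebook, approaches the i.i.d.\ distribution in total variation. The two assignments are independent. Hence, for every $p$, the joint distribution of both sequences and both codewords also approaches the i.i.d.\ one.

Each stream consists of the codeword index, followed by fair bits drawn independently for every source sequence. None of this depends on $p$. For a given $p$, retain $N[H(\bX|\bU,\bV)+\epsilon]$ and $N[H(\bY|\bX,\bU,\bV)+\epsilon]$ of these bits, respectively. Successive joint--typicality decoding then fails with vanishing probability. Since
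\[
I(\bX,\bY;\bU,\bV)=I(\bX;\bU)+I(\bY;\bV)-I(\bU;\bV),
\]
the number of bits per block is $k[1+h_2(p)]+I_\rho(\bU;\bV)+4\epsilon$.

Add the error probabilities over $p\in\cP_0$ to the probabilities that the codewords exceed the distortions $D_X+\epsilon$ and $D_Y+\epsilon$. The mean of this sum tends to zero, so for all large $N$, some deterministic code makes it less than $\epsilon$. Fewer than $k$ leftover letters can be sent uncoded at the start of each stream. Finally, let $\cP_0$ increase to $\cP$ and let $\epsilon$ decrease to zero, sufficiently slowly with $n$.

(c) Use time sharing, with each encoder following its uncoded letters by parity checks of its other letters. The side distortions tend to $(1-\lambda)/2$ and $\lambda/2$. On each of the two segments, the central decoder must recover the noise vector from a prefix of its syndrome. It remains to find one parity--check matrix that works for all $p$.

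For a segment of length $m$ and for $w\le m$, let $\mathcal H_w$ be the Hamming ball of radius $w$, and use the first $\lceil\log_2|\mathcal H_w|+3\log_2(m+1)\rceil$ rows of a uniformly random matrix. For each $w'\le w$, the expected fraction of vectors of weight $w'$ that share their syndrome with another member of $\mathcal H_w$ is at most $(m+1)^{-3}$. Thus, for some matrix, all these fractions are at most $1/(m+1)$. Given $p$, take $w=\min\{m,\lfloor mp+m^{2/3}\rfloor\}$. The error probability vanishes, and $mh_2(p)+o(m)$ checks are used. \hfill$\Box$

\subsection{Proof of Lemma \ref{wring}}

For a positive integer $m$, define
\[
e_X(m)=\max_Z\frac1n\sum_{i=1}^n\E\left\{(\E[U_i|Z])^2+(\E[X_iU_i|Z])^2\right\},
\]
where the maximum is over channels from $(\bX,\bU)$ to a variable $Z$ with at most $2^m$ values. It is attained, by compactness. Define $e_Y(m)$ similarly. These functions do not depend on $\rho$, they are non--decreasing, and $0\le e_X+e_Y\le4$.

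Let $m_0=\lceil1+\max_{\rho\in\Lambda}I_\rho(\bU;\bV)\rceil$, and choose integers $t=t_n\to\infty$ so slowly that $(4t)^tm_0=o(n)$. Among the $t$ numbers $(4t)^jm_0$, $0\le j<t$, there is one, say $m$, for which
\[
e_X(4tm)+e_Y(4tm)-e_X(m)-e_Y(m)\le4/t.
\]
Let $K$ and $K'$ attain $e_X(m)$ and $e_Y(m)$.

Fix any $\rho$. Let $Z$ be a random variable, possibly depending on both terminals, that has at most $2^{4tm}$ values and determines $(K,K')$. Its conditional distribution given $(\bX,\bU)$ is admissible in the definition of $e_X(4tm)$, and similarly for $e_Y(4tm)$. The Pythagorean identity for conditional expectations therefore gives
\begin{align}
\frac1n\sum_{i=1}^n\E_\rho\Big\{&(\E_\rho[U_i|Z]-\bar U_i)^2+(\E_\rho[X_iU_i|Z]-a_i)^2\nonumber\\
&+(\E_\rho[V_i|Z]-\bar V_i)^2+(\E_\rho[Y_iV_i|Z]-b_i)^2\Big\}\le\frac4t.\label{stable}
\end{align}
The choice $Z=(K,K')$ proves the first four components of (a). The products $X_iY_i$ are independent, so $\sum_iI_\rho(X_iY_i;K,K')\le2m=o(n)$. Pinsker's inequality gives the fifth component.

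Now let $\rho\in\Lambda$. Start from $Z=(K,K')$, for which $I_\rho(\bU;\bV|Z)\le I_\rho(\bU;\bV)+2m\le3m$. As long as some $i$ satisfies $I_\rho(U_i;V_i|Z)>3/t$, append $(U_i,V_i)$ to $Z$. By the chain rule,
\[
I_\rho(\bU;\bV|Z)\ge I_\rho(U_i;V_i|Z)+I_\rho(\bU;\bV|Z,U_i,V_i),
\]
so the process stops within $tm$ steps. The final $Z$ has at most $2^{2m+2tm}\le2^{4tm}$ values, and hence obeys (\ref{stable}). Moreover,
\[
\E_\rho[(U_i-\bar U_i)(V_i-\bar V_i)|Z]=\Cov_\rho(U_i,V_i|Z)+(\E_\rho[U_i|Z]-\bar U_i)(\E_\rho[V_i|Z]-\bar V_i).
\]
The first summand is $\approx0$ by Pinsker's inequality, and the second by (\ref{stable}). Taking the conditional expectation given $(K,K')$ proves (b). \hfill$\Box$

\subsection{Proof of Theorem \ref{conv}}

Suppose that $(D_X,D_Y)$ is free and that $\gamma=1/2-D_X-D_Y>0$. Fix a finite non--empty $\cP_0\subset\cP$, and let $\Lambda$ be the corresponding set of correlations. We will show that
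\begin{equation}\label{goal}
\sigma(\cP_0)\le\frac{9}{\gamma^2}\ln\frac4\gamma .
\end{equation}
Put $\eta=\gamma/2\le1/4$ and $r=1-\eta$, and apply Lemmas \ref{op}(a) and \ref{wring}.

\emph{Choice of a coordinate.} Let $\alpha_i=\E X_iU_i$ and $\beta_i=\E Y_iV_i$. The average of $\alpha_i+\beta_i-1$ is at least $4\eta-o(1)$. By Markov's inequality, outside a set of $o(n)$ indices, the $L_1$ errors in Lemma \ref{wring}(a) at $\rho=\pm r$, and those in Lemma \ref{wring}(b), are uniformly $o(1)$. We can therefore fix $i=i_n$ for which these errors are $o(1)$ and
\begin{equation}\label{ab}
\alpha_i+\beta_i-1\ge4\eta-o(1).
\end{equation}
We drop the index $i$ from now on. For large $n$, (\ref{ab}) implies $\alpha,\beta\ge\eta$.

\emph{Choice of a rectangle.} Let $q=\Pr\{a\ge\alpha-\eta\}$. Since $a\le1$ and $\E a=\alpha$, we have $\alpha\le q+(1-q)(\alpha-\eta)$, and so $\eta\le q(1-\alpha+\eta)\le q$. Hence there is a set $\cA$ of values of $K$, of probability at least $\eta/2$, on which $a\ge\alpha-\eta$, and on which $\bar U$ is either always non--negative or always negative. Choose a set $\cB$ of values of $K'$ in the same way. There is then a sign $\tau$ such that
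\begin{equation}\label{sign}
\tau\bar U\bar V\le0\quad\mbox{on }\cA\times\cB.
\end{equation}
Write $\cI=\cI\{K\in\cA,\,K'\in\cB\}$ and $\pi=\E_{\tau r}\cI$.

Borell's reverse hypercontractive inequality, in its two--function form \cite{MORSS}, states that for $f,g\ge0$ on $\{\pm1\}^n$ and $0<\eta<1$,
\[
\E_{1-\eta}[f(\bX)g(\bY)]\ge(\E f^\eta)^{1/\eta}(\E g^\eta)^{1/\eta}.
\]
Replacing $g(\by)$ by $g(-\by)$ gives the same bound at correlation $-(1-\eta)$. Apply it to $f(\bx)=\Pr\{K\in\cA|\bx\}$ and $g(\by)=\Pr\{K'\in\cB|\by\}$. As $f^\eta\ge f$ and $g^\eta\ge g$,
\begin{equation}\label{rect}
\pi\ge(\eta/2)^{2/\eta}.
\end{equation}

\emph{An analytic function.} Let $f_1(\bx)=\E[(U-\bar U)\cI\{K\in\cA\}|\bx]$ and $g_1(\by)=\E[(V-\bar V)\cI\{K'\in\cB\}|\by]$, and define
\[
F_n(z)=\sum_\cS\hat f_1(\cS)\hat g_1(\cS)z^{|\cS|}.
\]
Both $f_1$ and $g_1$ have $L_2$--norm at most one, so $|F_n|\le1$ on the complex unit disk. By (\ref{char}), for every $\rho\in(-1,1)$,
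\[
F_n(\rho)=\E_\rho[(U-\bar U)(V-\bar V)\cI].
\]
By Lemma \ref{wring}(b), $F_n\to0$ on $\Lambda$. By Montel's theorem, every subsequence of $\{F_n\}$ has a further subsequence that converges locally uniformly to an analytic $F$, with $|F|\le1$ and $F=0$ on $\Lambda$. The Schwarz lemma gives $|F(z)|\le\prod_{\rho\in\Lambda}|(z-\rho)/(1-\rho z)|$. At $z=\pm r$, each factor is at most
\[
\frac{r+\rho}{1+r\rho}=1-\frac{(1-r)(1-\rho)}{1+r\rho}\le1-\eta p.
\]
Therefore,
\begin{equation}\label{small}
\limsup_{n\to\infty}|F_n(\pm r)|\le e^{-\eta\sigma(\cP_0)}.
\end{equation}

\emph{A lower bound on this function.} Since $(1-XU)(1-YV)\ge0$ and $|XY-\tau|=1-\tau XY$,
\[
XU+YV-1\le XYUV\le\tau UV+(1-\tau XY).
\]
Multiply by $\cI$, take expectations under $P_{\tau r}$, and use Lemma \ref{wring}(a). By (\ref{ab}) and the choice of $\cA$ and $\cB$, the left--hand side contributes
\[
\E_{\tau r}[(a+b-1)\cI]+o(1)\ge2\eta\pi-o(1).
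\]
The last summand on the right contributes $\eta\pi+o(1)$. For the remaining one, write
\[
UV=(U-\bar U)(V-\bar V)+\bar U(V-\bar V)+\bar V(U-\bar U)+\bar U\bar V.
\]
The two middle terms contribute $o(1)$, so (\ref{sign}) gives $\E_{\tau r}[\tau UV\cI]\le|F_n(\tau r)|+o(1)$. Altogether, $\eta\pi\le|F_n(\tau r)|+o(1)$.

Combining this with (\ref{rect}) and (\ref{small}) yields $\eta(\eta/2)^{2/\eta}\le e^{-\eta\sigma(\cP_0)}$. Since $\eta\le1/4$,
\[
\sigma(\cP_0)\le\frac1\eta\Big(1+\frac2\eta\Big)\ln\frac2\eta\le\frac{9}{4\eta^2}\ln\frac2\eta,
\]
which is (\ref{goal}). As $\cP_0$ was arbitrary, (\ref{goal}) holds for $\sigma=\sigma(\cP)$ as well.

If $\sigma=\infty$, no $\gamma>0$ is possible, and Lemma \ref{op}(c) completes the first assertion. If $\sigma<\infty$, then either $\gamma\le4/\sqrt\sigma$, or else $\ln(4/\gamma)<\frac12\ln\sigma$ and (\ref{goal}) gives $\gamma^2\le4.5(\ln\sigma)/\sigma$. Both cases imply the second assertion. \hfill$\Box$

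\subsection{Proof of Corollary \ref{cor}}

Time sharing attains $(\Delta_X,\Delta_Y)=(1-\lambda,\lambda)$. For the converse, let $m_i$ be the conditional mean of $X_i$ given its truncated stream. The distortion at position $i$ is at least $\E\varphi(m_i)$, where
\[
\varphi(m)=\min_u\left[\tfrac{1+m}2d(1,u)+\tfrac{1-m}2d(-1,u)\right].
\]
This function is concave, so $\varphi(m)\ge(1-|m|)\varphi(0)+|m|\varphi(\sgn m)$. Using $\E m_i=0$, we get
\[
\E\varphi(m_i)\ge(1-\E|m_i|)D_{\max}+\E|m_i|\,D_{\min}.
\]
The normalized distortion is thus at least $1-\E|m_i|$, which is twice the error probability of the best guess of $X_i$. The same applies to $Y_i$. Hence $(\Delta_X/2,\Delta_Y/2)$ is free under the Hamming distortion, and Theorem \ref{conv} applies. \hfill$\Box$

\subsection{Proof of Lemma \ref{cell}}

We have $\E|S|=\E|T|=3/2$ and $\Pr\{S=0\}=3/8$. Also,
\begin{equation}\label{mass}
\Pr\{T=\pm2\}\,\xi(\pm2)=\frac{1\pm2\theta}{32},\qquad\Pr\{T=\pm4\}\,\xi(\pm4)=\frac{1\mp\theta}{32}.
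\end{equation}
It follows that $\E U=3\kappa/16$, $\E J=1/16$ and $\E[J\sgn T]=\theta/32$. The first terminal makes $(4-|S|)/2$ errors, with mean $5/4$. The second makes $|T-2J|/2=|T|/2-J\sgn T$ errors, with mean $3/4-\theta/32$. The excess is therefore $-\theta/32=-3\kappa/256$.

Let $e_j$ be the $j$--th elementary symmetric polynomial in $X_1,\ldots,X_4$. Checking the five values of $S$ shows that
\[
\sgn S=\frac{3e_1-e_3}{8},\qquad\cI\{S=0\}=\frac{3-e_2+3e_4}{8}.
\]
Since $\E_\rho[e_j(\bX)|\bY]=\rho^je_j(\bY)$, we obtain
\begin{align*}
\E_\rho[\sgn S|T=\pm2]&=\pm\frac{3\rho+\rho^3}{4},&P_\rho\{S=0|T=\pm2\}&=\frac38(1-\rho^4),\\
\E_\rho[\sgn S|T=\pm4]&=\pm\frac{3\rho-\rho^3}{2},&P_\rho\{S=0|T=\pm4\}&=\frac38(1-\rho^2)^2.
\end{align*}
By (\ref{mass}), $\E_\rho[\xi(T)\sgn S]=\theta\rho^3/16$ and $\E_\rho[\xi(T)\cI\{S=0\}]=3(1-\rho^2)/64$. Consequently,
\[
\Cov_\rho(U,J)=\frac{\theta\rho^3}{32}+\frac{\kappa+\omega}{4}\cdot\frac{3(1-\rho^2)}{64}-\frac{3\kappa}{256}
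=\frac{3(1-\rho^2)}{256}\left(\omega-\frac{\kappa\rho^2}{1+\rho}\right).
\]
The cell is invariant under permutations of the four positions. Hence, given $(U,J)$, the output $\bV$ has the uniform distribution $\nu_J$ on the vectors with sum $2J$. Thus,
\[
P_\rho(\bu,\bv)-\mu(\bu)\nu(\bv)=2\Cov_\rho(U,J)\,\phi(\bu)\psi(\bv),
\]
where $\psi=(\nu_1-\nu_0)/2$, and $\phi$ equals $\pm1/2$ at $\pm(1,1,1,1)$ and zero elsewhere. \hfill$\Box$

\subsection{Proof of Lemma \ref{help}}

Divide the positions into $m=\lceil d/2\rceil$ groups of two, with letters $X_j,\tilde X_j,Y_j,\tilde Y_j$ in group $j$. The first terminal draws a random sign $A_j$ with mean $(X_j+\tilde X_j)/2$ and outputs $(A_j,A_j)$. The second draws a random sign $B_j$ with mean $(Y_j-\tilde Y_j)/2$ and outputs $(B_j,-B_j)$. Each makes half an error per group on average, so the excess is zero.

Let $W_d$ be a random sign with mean $\prod_{j=1}^mX_j\tilde X_j$ for even $d$. For odd $d$, in which case $m\ge2$, replace the first factor of this product by $(X_1+\tilde X_1)/2$. Define $W_d'$ from $\bY$ by the same rule. By (\ref{char}), $\E_\rho[W_dW_d']=\lambda_d\rho^d$.

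Consider the expectation of any non--empty product of distinct signs among $\{A_j\}$, $\{B_j\}$, $W_d$ and $W_d'$. Each sign may be replaced by its conditional mean given the sources, and the expectation then factors over the groups. There are three cases in which it vanishes.
\begin{enumerate}
\item The product contains some $B_j$. Exchanging the two positions of group $j$ reverses the mean of $B_j$ and preserves all other means.
\item It contains no $B_j$, and exactly one of $W_d,W_d'$. The factor of group $m$ is the expectation of $X_m\tilde X_m$ or $Y_m\tilde Y_m$, possibly multiplied by $(X_m+\tilde X_m)/2$. This is zero.
\item It contains no $B_j$, both or neither of $W_d,W_d'$, and some $A_j$. Negating all four letters of group $j$ reverses the product of the means.
\end{enumerate}
Only the product $W_dW_d'$ is left. Hence the signs $\{A_j\}$ and $\{B_j\}$ are i.i.d., uniform and independent of $(W_d,W_d')$, and both $W_d$ and $W_d'$ are uniform. \hfill$\Box$

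\subsection{Proof of Lemma \ref{interp}}

We use the classical device of smoothing a Blaschke product by a power of $1-z$. Define
\[
\Phi(z)=\Big(\frac{1-z}2\Big)^{42}\prod_{p\in\cP_0}\frac{\rho-z}{1-\rho z}=\sum_{k\ge0}\Phi_kz^k,\qquad G(z)=z^2\,\frac{1-\Phi(z)}{1+z}.
\]
Since $\Phi(-1)=1$, the function $G$ has no pole in the closed unit disk. Since $\Phi(\rho)=0$ for $p\in\cP_0$, it takes the required values.

Fix $|z|<1$, and let $|\zeta-z|\le\varrho$, where $\varrho=|1-z|^2/(8s)\le|1-z|/4\le1/2$. We have $|1-z|\le|1-\rho z|+(1-\rho)\le2|1-\rho z|$, and so $|1-\rho\zeta|\ge|1-z|/4$. Also, $|\zeta|^2-1\le3\varrho$ and $1-\rho^2\le4p$. Hence
\[
\Big|\frac{\rho-\zeta}{1-\rho\zeta}\Big|^2=1+\frac{(1-\rho^2)(|\zeta|^2-1)}{|1-\rho\zeta|^2}\le1+\frac{24p}{s}.
\]
As $|1-\zeta|\le2|1-z|$, it follows that $|\Phi(\zeta)|\le e^{12}|1-z|^{42}$. Cauchy's estimate now gives
\[
|\Phi^{(21)}(z)|\le21!\,e^{12}(8s)^{21}\qquad\mbox{for all }|z|<1.
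\]
The Taylor coefficients of $\Phi^{(21)}$ obey the same bound. Moreover, $|\Phi_k|\le1$ for all $k$, since $|\Phi|\le1$ on the disk. Thus $|\Phi_k|\le C_1s^{21}k^{-21}$ for all $k\ge1$, with an absolute constant $C_1$. Finally,
\[
\frac{1-\Phi(z)}{1+z}=\sum_{k\ge1}\Phi_k\,\frac{(-1)^k-z^k}{1+z},
\]
and the last fraction is a polynomial of degree $k-1$ with coefficients $\pm1$. Therefore, $|G_d|\le\sum_{k\ge d-1}|\Phi_k|\le Cs^{21}d^{-20}$. \hfill$\Box$

\subsection{Proof of Lemma \ref{cancel}}

Let $(\bX',\bY')$ be the fresh letters. Each terminal, independently, keeps its output with probability $1/(1+\delta)$, and selects the term $t\in\cC$ with probability $w_t/(1+\delta)$. If the first terminal selects $t$, it redraws its output from the distribution
\[
|\phi_t(\bu)|+\chi_{\cS_t}(\bX')\phi_t(\bu).
\]
If the second terminal selects $t$, it redraws its output from
\[
|\psi_t(\bv)|-\chi_{\cS_t}(\bY')\psi_t(\bv).
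\]
Both expressions are non--negative and sum to one. The sets $\cS_t$ are non--empty and distinct. By (\ref{char}), the new joint distribution, multiplied by $(1+\delta)^2$, is therefore
\[
\Big(\mu+\sum_{t\in\cC}w_t|\phi_t|\Big)\otimes\Big(\nu+\sum_{t\in\cC}w_t|\psi_t|\Big)+(P_\rho-\mu\otimes\nu)-\sum_{t\in\cC}w_t^2\rho^{d_t}\phi_t\otimes\psi_t.
\]
Substituting (\ref{exp}) completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{dir}}

With $C$ as in Lemma \ref{interp}, set
\[
s=1+\sigma(\cP),\qquad\kappa=\frac1{Cs^{21}},\qquad L=\Big\lceil\frac{2^{15}}{\kappa}\Big\rceil.
\]
Fix a finite $\cP_0\subset\cP$, let $\Lambda$ be the corresponding set of correlations, and take $G$ from Lemma \ref{interp}, so that $\kappa|G_d|\le d^{-20}$. Note that $\kappa$ and $L$ do not depend on $\cP_0$.

We construct channel pairs in stages $j=0,1,\ldots$, where stage $j$ contains $2^j$ cells. By its \emph{main outputs} we mean the reconstructions at the $4\cdot2^j$ positions of the cells.

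\emph{Stage 0.} Take one cell and, on disjoint positions, one block of Lemma \ref{help} for each $d=2,\ldots,L$. Let $q_d=\sqrt{\kappa|G_d|/\lambda_d}$. Then $\sum_dq_d\le\sqrt2\sum_{d\ge2}d^{-10}<1$. The first terminal sets $W=\sgn(G_d)W_d$ with probability $q_d$. Independently, the second sets $W'=W_d'$ with probability $q_d$. With the remaining probability, each uses a private fair sign. The signs $W$ and $W'$ are uniform, and
\[
\omega=\E_\rho[WW']=\kappa\sum_{d=2}^LG_d\rho^d.
\]
Feed them to the cell. For $\rho\in\Lambda$, the coefficient of $\phi\psi$ in Lemma \ref{cell} becomes
\[
-\frac{3\kappa}{128}(1-\rho^2)\sum_{d>L}G_d\rho^d=\sum_{d>L}c_d\rho^d,\qquad|c_d|\le\frac3{128}\left[d^{-20}+(d-2)^{-20}\right]\le d^{-20}.
\]
After absorbing signs into $\psi$, the main outputs have an expansion on $\Lambda$ with one term of each degree $d>L$, of weight at most $d^{-10}$. The excess is $-3\kappa/256$.

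\emph{Induction.} We maintain an expansion of the main outputs with the following properties at stage $j$, where $M=2^j$.
\begin{enumerate}
\item[(i)] The terms carry distinct labels. A label is a non--zero vector in $(\{0\}\cup\{L+1,L+2,\ldots\})^M$, whose entries sum to the degree of the term.
\item[(ii)] Every degree exceeds $M^{1/4}$.
\item[(iii)] $N_j:=\sum_td_t^8w_t\le3^j/L$.
\end{enumerate}
These hold at stage 0, since $\sum_{d>L}d^{-2}\le1/L$. Properties (ii) and (iii) imply that
\begin{equation}\label{eps}
\epsilon_j:=\sum_tw_t\le4^{-j}N_j\le\frac1L\Big(\frac34\Big)^j.
\end{equation}

To build stage $j$, concatenate two independent copies of stage $j-1$ and multiply their expansions. Each old term $t$ gives two terms of the same degree and weight, one with the vectors $\phi_t\otimes\mu$, $\psi_t\otimes\nu$, and one with $\mu\otimes\phi_t$, $\nu\otimes\psi_t$. Each ordered pair $(t,t')$ gives a term of degree $d_t+d_{t'}$ and weight $w_tw_{t'}$, with the vectors $\phi_t\otimes\phi_{t'}$, $\psi_t\otimes\psi_{t'}$. All these vectors have sum zero and $\ell_1$--norm one. Concatenating the labels, with zeros for a copy that contributes no term, preserves (i).

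The total weight is now $2\epsilon_{j-1}+\epsilon_{j-1}^2\le3\epsilon_{j-1}$. Since $(d+d')^8\le2^7(d^8+d'^8)$ and $\epsilon_{j-1}\le1/L\le2^{-8}$, the sum in (iii) is at most
\[
2N_{j-1}+2^8N_{j-1}\epsilon_{j-1}\le3N_{j-1}.
\]

It remains to restore (ii). Let $\cC$ be the set of terms of degree at most $M^{1/4}$. If $M^{1/4}\le L$, this set is empty and we do nothing. Otherwise, let $R=\lceil M^{3/4}\rceil$. A label of degree $d$ has at most $\lfloor d/3\rfloor$ non--zero entries, so it can be specified by a list of $\lfloor d/3\rfloor$ position--value pairs, allowing repetitions. For $d\le M^{1/4}$, the number of terms of degree $d$ is therefore at most
\[
(Md)^{d/3}\le M^{d/2}\le(R/d)^d\le\binom Rd.
\]
Thus Lemma \ref{cancel} applies. We append $R$ fresh positions, at which both terminals output $+1$, and use them to delete $\cC$. This establishes (ii) and preserves (i) and (iii). Each terminal changes its main output with probability at most $3\epsilon_{j-1}$.

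\emph{Distortion.} At every stage, the number of appended positions per cell is at most
\[
\sum_{j:\ 2^{j/4}>L}2\cdot2^{-j/4}\le\frac{2}{(1-2^{-1/4})L}\le\frac{13}L,
\]
and each of them adds $1/2$ to the excess. A change of a main output adds at most four errors per cell at that terminal. By (\ref{eps}), these changes add at most $8\sum_{j\ge1}3\epsilon_{j-1}\le96/L$ to the excess per cell. Hence, at every stage, the excess per cell is at most
\[
-\frac{3\kappa}{256}+\frac{103}{L}\le-\frac{\kappa}{128}.
\]
The length per cell is at most $4+\sum_{d=2}^L(d+1)+1\le L^2$, and $L\le2^{16}/\kappa$. The sum of the two distortions is therefore at most
\begin{equation}\label{gain}
\frac12-\frac{\kappa}{128L^2}\le\frac12-g,\qquad g:=2^{-39}\kappa^3.
\end{equation}

\emph{Mutual information.} The outputs at the appended positions are constant. The blocks of Lemma \ref{help} affect the main outputs only through the pairs $(W_d,W_d')$. Their own reconstructions are therefore independent of each other and of the main outputs. Thus $I_\rho(\bU;\bV)$ equals the mutual information between the main outputs.

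For $\rho\in\Lambda$, the joint distribution of the main outputs is within $\sum_tw_t^2\le\epsilon_j^2$, in $\ell_1$, of the product of its marginals. Its alphabet has at most $2^{8M}$ elements. The continuity bound for entropy gives
\[
I_\rho(\bU;\bV)\le8M\epsilon_j^2+1,
\]
which is $o(M)$ as $j\to\infty$, by (\ref{eps}). The length is at least $4M$, so the mutual information per letter tends to zero for all $p\in\cP_0$.

\emph{Conclusion.} Concatenate this channel pair with a copy in which the roles of the terminals are exchanged. By (\ref{gain}), both distortions are then at most $1/4-g/2$, a number that does not depend on $\cP_0$ or $j$. The set $\cP$ is countable, because $\sigma(\cP)<\infty$. By Lemma \ref{op}(b), the pair $(1/4-g/2,\,1/4-g/2)$ is free for $\cP$, and so
\[
\Gamma(\cP)\ge g=2^{-39}C^{-3}\,[1+\sigma(\cP)]^{-63}.
\]
The last assertion of the theorem follows by combining this with Theorem \ref{conv}. \hfill$\Box$

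\end{document}
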